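# Propagation Beyond Bounds: Undecidability of Resolution Width for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resolution on linear inequalities over the reals when the width, that is, the number of variables in an inference minus one, is limited. We prove that refutability in width two is undecidable, even if every variable has a lower and an upper bound. For bounded systems, we show that a refutation of width $k$ can be replaced by one of width at most $2k+1$ whose length has a computable bound. The factor two is optimal.

## 1 Introduction

Korovin and Voronkov [10] carry DPLL over to linear inequalities. Inequalities take the place of clauses, Fourier-Motzkin steps that of resolution, and bounds that of unit clauses. A central obstacle is that bound propagation may go on forever. They limit its depth, and summarise a propagation by a single *collapsing inequality*. For bounds alone the obstacle can be bypassed, since linear programming decides whether propagation has a non-empty fixed point [3, 7].

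In this paper we ask what happens when inequalities in two, three or $k$ variables are propagated as well. The corresponding methods over finite domains are resolution of bounded width and $k$-consistency [1, 9], and for fixed $k$ they take polynomial time. Linear inequalities behave very differently, although their satisfiability problem is easy.

Let $w(\mathcal L)$ be the least $k$ such that a system $\mathcal L$ can be refuted by resolution inferences involving at most $k+1$ variables each. Our results concern *bounded* systems (Definition 2.2), which include all systems with two-sided bounds on every variable.

1. It is undecidable whether $w(\mathcal L)\le 2$, even if all variables have two-sided bounds and each inequality has at most three variables. Equivalently, one cannot decide whether strong path consistency can be established.
2. There is an algorithm which refutes every unsatisfiable bounded system in width at most $2w(\mathcal L)+1$. Thus, for bounded systems, a propagation of width $k$ can be collapsed into one of width $2k+1$ and computably bounded length.
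3. For each $k\ge55$, no algorithm distinguishes bounded systems with $w(\mathcal L)\le k$ from those with $w(\mathcal L)>2k-55$.

To prove the second result, we use half of the variables to hold decisions while propagation runs on the other half. If no conflict arises, we construct a finite polyhedral certificate that width $k$ does not suffice. For the other two results, we encode the configurations of a counter machine as tangents to a parabola.

The closest earlier work is the following. Propositional resolution width is EXPTIME-complete when $k$ is part of the input [5], and narrow tree-like refutations may have to be doubly exponentially long [14]. Monniaux [12, 13] proves that the existence of polyhedral invariants of programs is undecidable. We take from [12] the ideas of placing configurations on a parabola and of testing for polyhedra with a given number of facets. In our problem, however, there is no control flow, only a conjunction of inequalities. The undecidability result of [6] is about a different question, namely whether path consistency is complete for a given relation algebra.

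Section 2 defines width and characterises it by local models. Section 3 proves the collapsing theorem. In Section 4 we encode counter machines as networks of constraints, which Sections 5 and 6 translate into inequalities. Two technical proofs are given in the appendices.

## 2 Preliminaries

An *inequality* has the form $I\ge0$, where $I$ is a linear term with rational coefficients and a constant. We identify inequalities that differ by a positive factor, and treat an equation as two inequalities. A *system* is a finite set of inequalities. Variables range over $\mathbb R$, and $\mathrm{var}(I)$ is the set of variables with non-zero coefficients in $I$. For sets of variables $T\subseteq S$, we write $\pi_T:\mathbb R^S\to\mathbb R^T$ for the projection.

**DEFINITION 2.1 (Resolution and Width)** Let $d_1,d_2>0$ and $x\notin \mathrm{var}(I)\cup\mathrm{var}(J)$. *Resolution* [10] derives $d_2I+d_1J\ge0$ from $d_1x+I\ge0$ and $-d_2x+J\ge0$. The *width* of this inference is $|\mathrm{var}(I)\cup\mathrm{var}(J)|$.

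A *derivation* from $\mathcal L$ is a finite sequence of inferences whose premises are members of $\mathcal L$ or earlier conclusions. Its *length* is the number of inferences and its *width* is their maximal width. An inequality is *$k$-derivable* if it belongs to $\mathcal L$ or is a conclusion in a derivation of width at most $k$. A derivation of $-1\ge0$ is a *refutation*. We denote by $w(\mathcal L)$ the least $k\ge0$ for which $-1\ge0$ is $k$-derivable, or $\infty$ if there is none. □

We use Fourier-Motzkin elimination [15] in the following form. Given a system over $S$ and a set $T\subseteq S$, resolution inferences within $S$ produce a system over $T$ which defines the projection of the solution set. In particular, $w(\mathcal L)$ is finite exactly when $\mathcal L$ is unsatisfiable. Note also that a system has only finitely many derivations of each length.

**DEFINITION 2.2 (Bounded System)** A system $\mathcal L$ is *bounded* if, for each inequality $I\ge0$ in $\mathcal L$, the members of $\mathcal L$ with all their variables in $\mathrm{var}(I)$ imply some upper bound on $I$. □

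This holds if every variable has a lower and an upper bound in $\mathcal L$. It also holds if all constraints have the form $0\le I\le c$.

**DEFINITION 2.3 ($k$-Model)** A *family* is a collection of non-empty sets $C_S\subseteq\mathbb R^S$, one for each set $S$ of variables up to a given size, such that $\pi_T(C_S)=C_T$ whenever $T\subseteq S$. A *$k$-model* of $\mathcal L$ is a family, defined for $|S|\le k+1$, in which $C_S$ satisfies all members of $\mathcal L$ with variables in $S$. An inequality $I\ge0$ with at most $k+1$ variables *holds* in the model if $C_{\mathrm{var}(I)}$ satisfies it. □

This is the usual notion of strong $(k+1)$-consistency [9], and $k=2$ gives strong path consistency. The following rule is immediate.

**Local Rule.** Suppose that some inequalities hold in a $k$-model and imply $I\ge0$. If they and $I$ contain at most $k+1$ variables altogether, then $I\ge0$ holds too.

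The next lemma is an arithmetic counterpart of the characterisation of width in [1].

**LEMMA 2.4** If $\mathcal L$ has a $k$-model, then $w(\mathcal L)>k$. Conversely, if $\mathcal L$ is bounded and $w(\mathcal L)>k$, then $\mathcal L$ has a $k$-model in which each $C_S$ is the sum of a compact convex set and a linear subspace $V_S$.

*Proof* By the Local Rule, all conclusions in a derivation of width at most $k$ hold in every $k$-model. This gives the first claim.

For the converse, let $N_S$ be the set of $k$-derivable inequalities with variables in $S$, where $|S|\le k+1$. Let $C_S$ be its solution set, and $V_S$ the common kernel of the linear parts of its members.

For each $I\ge0$ in $N_S$, finitely many members of $N_{\mathrm{var}(I)}$ imply an upper bound on $I$. For input inequalities this is Definition 2.2. For a resolvent, take the inequalities that bound its premises and eliminate the variables outside $\mathrm{var}(I)$. Hence there is a finite $N^0\subseteq N_S$ whose solution set meets $V_S^\perp$ in a compact set, and $C_S$ has the required form.

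The set $C_\emptyset$ is non-empty because $w(\mathcal L)>k$, and clearly $\pi_T(C_S)\subseteq C_T$. Let $y\in C_T$. By Fourier-Motzkin elimination, every finite $N$ with $N^0\subseteq N\subseteq N_S$ has solutions extending $y$. Their orthogonal projections to $V_S^\perp$ form a non-empty polytope. These polytopes have the finite intersection property, so they have a common point. An extension of $y$ that projects to this point belongs to $C_S$. □

## 3 Collapsing Long Refutations

The sets in Lemma 2.4 may need infinitely many inequalities. We now show that, by halving the width, we can replace them by polyhedra. These polyhedra may have real coefficients. The first step of the proof uses the idea of singleton consistency [8].

**THEOREM 3.1 (Polyhedral Models)** If $\mathcal L$ is bounded and $w(\mathcal L)>2k+1$, then $\mathcal L$ has a $k$-model consisting of polyhedra.

*Proof* Take the $(2k+1)$-model $C$ of Lemma 2.4. The subspace $V_S$ is the recession cone of $C_S$, and $C_T=\pi_T(C_S)$ is the sum of a compact set and $\pi_T(V_S)$. Hence $\pi_T(V_S)=V_T$. So the projections induce linear maps between the quotients $\mathbb R^S/V_S$, and the preimages of a family in the quotients again form a family. We therefore work in the quotients, where every $C_S$ is compact.

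Call $S$ *small* if $|S|\le k+1$. It suffices to find a family of polytopes $P_S\subseteq C_S$ indexed by the small sets. Let $W_S$ be the affine hull of $C_S$, with any Euclidean metric. Balls, interiors and boundaries are taken in $W_S$. Note that $\pi_T(W_S)=W_T$.

*Holding a decision.* For a small $R$ and a non-empty compact convex $Q\subseteq C_R$, define
$$C[Q]_S=\{\pi_S(x)\mid x\in C_{R\cup S},\ \pi_R(x)\in Q\}.$$
This is possible for all small $S$, since $|R\cup S|\le2k+2$. As $C_{R\cup S}$ projects onto $C_{R\cup T}$ for $T\subseteq S$, we obtain a family of compact convex sets. It satisfies $C[Q]_S\subseteq C_S$ and $C[Q]_R=Q$.

*A smooth family.* For each small $R$, choose a closed ball $B_R\subseteq C_R$ of full dimension in $W_R$. Let $m$ be the number of small sets, and form the Minkowski average
$$D_S=\frac1m\sum_R C[B_R]_S .$$
Then $D$ is a family of compact convex sets and $D_S\subseteq C_S$. Because of the summand $R=S$, the set $D_S$ is a union of full-dimensional balls. Hence each boundary point of $D_S$ has exactly one supporting half-space.

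*Classes of functions.* Consider pairs $(S,f)$, where $S$ is small and $f$ is a non-constant affine function on $W_S$. Take the equivalence relation generated by $(T,g)\sim(S,g\circ\pi_T)$ for $T\subseteq S$. On any family contained in $C$, equivalent functions have the same range. In particular, all members of a class $F$ have the same maximum $\mu_F$ on $D$.

Suppose $(S,f)\sim(S,f')$. Using the family $C[\{a\}]$, we get $f(a)=f'(a)$ for every $a\in C_S$, so $f=f'$. Thus every class is finite.

*Lifts.* Let $T\subseteq S$ be small. Let $\Lambda_{S,T}$ be the convex hull of one interior point of $D_S$ and the compact set
$$X=\{x\in D_S\mid \pi_T(x)\in\partial D_T\}.$$
Then $\pi_T(\Lambda_{S,T})=D_T$.

Suppose that a non-constant affine $f$ attains its maximum over $D_S$ at a point $x\in X$. Take a non-constant affine $g$ that attains its maximum over $D_T$ at $\pi_T(x)$. Both $f$ and $g\circ\pi_T$ define the supporting half-space at $x$, so $f$ factors through $\pi_T$. Consequently, if $(S,f)\in F$ and $f$ does not factor through $\pi_T$, then the maximum of $f$ on $\Lambda_{S,T}$ is less than $\mu_F$.

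Since $F$ is finite, we can choose $\nu_F<\mu_F$ which is at least each of these maxima. We call the inequalities $f\le\nu_F$, for $(S,f)\in F$, the *cuts* of $F$.

*The polytopes.* Every boundary point of $D_S$ violates some cut. By compactness, we can select finitely many classes whose cuts remove $\partial D_S$ for every small $S$. Let $P_S$ consist of the points of $D_S$ that satisfy all selected cuts on $W_S$.

Each selected cut on $W_T$ pulls back to a selected cut on $W_S$, so $\pi_T(P_S)\subseteq P_T$. Conversely, given $y\in P_T$, choose $x\in\Lambda_{S,T}$ with $\pi_T(x)=y$. The selected cuts that factor through $\pi_T$ hold at $x$ because $y\in P_T$. The others hold by the choice of $\nu_F$. Hence $\pi_T(P_S)=P_T$, and the case $T=\emptyset$ shows that $P_S$ is non-empty.

Finally, the polyhedron defined by the selected cuts on $W_S$ is convex, meets $D_S$ and avoids $\partial D_S$. It therefore lies in $D_S$ and equals $P_S$. □

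**THEOREM 3.2 (Collapsing)** There is an algorithm which, given a bounded system $\mathcal L$ and a number $k$, either returns a refutation of width at most $2k+1$ or correctly reports that $w(\mathcal L)>k$.

*Proof* For $n=1,2,\dots$ perform two tests. First, search for a refutation of length at most $n$ and width at most $2k+1$. Second, check whether there is a $k$-model each of whose sets is defined by $n$ real linear inequalities. The latter is a first-order sentence over the reals, and so is decidable [17]. By Theorem 3.1 one test eventually succeeds. By Lemma 2.4 the answer is correct. □

**COROLLARY 3.3** For every unsatisfiable bounded system $\mathcal L$ one can compute a refutation of width at most $2w(\mathcal L)+1$. Its length is bounded by a computable function of the bit size of $\mathcal L$.

*Proof* Run the algorithm for $k=0,1,\dots$. It returns a refutation at the latest when $k=w(\mathcal L)$. Boundedness and unsatisfiability are decidable, so we can compute the largest length obtained on the finitely many such systems of a given size. □

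## 4 Networks for Counter Machines

Let $\mathcal P$ be the set of polynomials $p(z)=z^2+bz+a$ with $0\le p(0),p(1)\le2$. We identify $p$ with the point $(p(0),p(1))$ of the square $[0,2]^2$. For each fixed $t$, the value $p(t)$ is an affine function of this point. We write $p\le p'$ if the inequality holds on $[0,1]$, or equivalently at $0$ and $1$. The greatest element of $\mathcal P$ is $\top=z^2-z+2$, and every member of $\mathcal P$ is at most $2$ on $[0,1]$.

**DEFINITION 4.1 (Network)** A *network* consists of finitely many *nodes* and *constraints*. A constraint has *ports*, each attached to a node. A *solution* of the constraint assigns members of $\mathcal P$ to its ports, subject to given inequalities. Ports attached to the same node may receive different polynomials.

The network is *arc consistent* if there are non-empty sets $K_v\subseteq\mathcal P$, one for each node $v$, with the following property. For every port, say at $v$, each $p\in K_v$ extends to a solution of that constraint in which all ports take values in the sets of their nodes. □

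Let $M$ be a deterministic two-counter machine. It starts in state $q_0$ with zero counters, and clears its counters before entering its halting state $q_h$. Halting is undecidable for such machines [11].

We represent counter values $(i,j)$ by the *code* $t=1/(5\cdot2^i3^j)$. A *guard* is a set
$$G(g,\Gamma)=\{g/n\mid n\text{ is a possibly empty product of members of }\Gamma\},$$
where $g$ is a code and $\Gamma\subseteq\{2,3\}$. The machine is given by *transitions* $(q,G,\rho,q')$, which lead from $(q,t)$ to $(q',\rho t)$ when $t\in G$. For the first counter:

- an increment has $G=G(1/5,\{2,3\})$ and $\rho=1/2$;
- a decrement has $G=G(1/10,\{2,3\})$ and $\rho=2$;
- a successful zero test has $G=G(1/5,\{3\})$ and $\rho=1$.

The second counter is treated in the same way, with the primes $2$ and $3$ exchanged.

The network $\mathcal N_M$ has a node for each state and each guard $G=G(g,\Gamma)$ of $M$. Its constraints are as follows.

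**Halt**, with a port $p$ at $q_h$:
$$p(1/5)\ge1/25.$$

**Start**, with ports $p,p',p''$ at $q_0$:
$$p(1/5)\ge p'(1/5)+p''(1/5).$$

**Seed**, for each guard, with a port $p$ at $G$:
$$p(g)\ge0.$$

**Scale**, for each guard and each $\gamma\in\Gamma$, with ports $p,p'$ at $G$:
$$p'(z)\le\gamma^2p(z/\gamma)\quad\text{for }z\in\{0,1\}.$$

**Step**$(u,G,\rho,v)$, with ports $p$ at $u$, $p'$ at $G$ and $p''$ at $v$, and a further unknown $\tau\in[0,1]$:
$$p'(z)\le p(z)-\tau z\quad\text{for }z\in\{0,1\},$$
$$p''(\rho z)\le\rho^2\,(p(z)+18\tau)\quad\text{for }z\in\{0,1/5\}.$$

Each transition $(q,G,\rho,q')$ contributes two new nodes $v_1,v_2$ and three constraints: Step$(q,G,1,v_1)$, Step$(v_1,G,1,v_2)$ and Step$(v_2,G,\rho,q')$. In Scale and Step the terms in $z^2$ cancel, so these inequalities also hold between the two listed points.

Write $[v,t,\eta]$ for the *assertion* "$p(t)\ge\eta$ at node $v$". We derive assertions by four rules, each of which is an implication between the ports of one constraint.

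- (R1) Halt gives $[q_h,1/5,1/25]$, and Seed gives $[G,g,0]$.
- (R2) For $t\in G$, Scale turns $[G,t,0]$ into $[G,t/\gamma,0]$.
- (R3) For a code $t$, Step$(u,G,\rho,v)$ turns $[G,t,0]$ and $[v,\rho t,\eta]$ into $[u,t,\eta']$, where $\eta'=t\eta/(\rho^2(18+t))$.
- (R4) Start turns $[q_0,1/5,\eta]$ into $[q_0,1/5,2\eta]$.

Rule (R3) follows from the identity
$$18\,(p(t)-\tau t)+t\,(p(t)+18\tau)=(18+t)\,p(t).\tag{1}$$

**EXAMPLE 4.2** At the guard $G(1/5,\{2\})$, rules (R1) and (R2) give $a+tb+t^2\ge0$ for $t=1/5,1/10,1/20,\dots$. These are tangents to the parabola $b^2=4a$. Unlike successive bounds on a variable, none of them is implied by the others. □

**LEMMA 4.3** If $M$ halts, then rules (R1–R4) derive $[q_0,1/5,\eta]$ for some $\eta>2$.

*Proof* Rules (R1) and (R2) give $[G,t,0]$ for all $t\in G$. Start from $[q_h,1/5,1/25]$ and follow the run backwards, applying (R3) three times per transition. This gives $[q_0,1/5,\eta]$ with $\eta>0$. Now repeat (R4). □

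No member of $\mathcal P$ satisfies this last assertion. For the other direction, we show that taking a transition outside its guard creates slack, which the three Step constraints amplify until the harmless polynomial $z^2$ can be used.

**LEMMA 4.4** If $M$ does not halt, then $\mathcal N_M$ is arc consistent, with sets $K_v$ that all contain the square $[1,2]^2$.

*Proof* For a guard $G=G(g,\Gamma)$, let $Z_G$ consist of $G$ and all numbers $1/n$, where $n$ is a possibly empty product of members of $\Gamma$. This set contains $1$, is closed under division by members of $\Gamma$, and consists of reciprocals of integers. It contains no code outside $G$, because of the factor $5$. Put
$$K_G=\{p\in\mathcal P\mid p(z)\ge0\text{ for all }z\in Z_G\}.$$

For every other node $v$ we define a set $E_v\subseteq\mathcal P$. It always contains $z^2$. For each configuration $(q,t)$ of the run, add $(z-t)^2$ to $E_q$, and consider every transition leaving $q$, with guard $G$ and new nodes $v_1,v_2$.

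- If $t\in G$, add $(z-t)^2$ to $E_{v_1}$ and $E_{v_2}$.
- If $t\notin G$, add $(z-t)^2+3t^3$ to $E_{v_1}$ and $(z-t)^2+3t^2$ to $E_{v_2}$.

Let $K_v=\{p\in\mathcal P\mid p\ge e\text{ for some }e\in E_v\}$. All our sets contain every $p\in\mathcal P$ with $p\ge z^2$, and hence the square $[1,2]^2$.

*Halt and Seed.* These are satisfied, since $E_{q_h}=\{z^2\}$ and $g\in Z_G$.

*Start.* The members of $K_{q_0}$ are non-negative on $[0,1]$ and include $e=(z-1/5)^2$. Given $p$, take $p'=p''=e$. Given $p'$, take $p=p'$ and $p''=e$. The third port is symmetric.

*Scale.* Given $p'$, take $p=\top$. Given $p$, the monic polynomial $f(z)=\gamma^2p(z/\gamma)$ is non-negative on $Z_G\cup\{0\}$. If $f\in\mathcal P$, take $p'=f$. Otherwise $f(1)>2$ or $f(0)>2$, and we take $p'=z^2$ or $p'=(z-1)^2$, respectively.

*Step.* Given $p'$, take $p=\top$, $\tau=0$ and $p''=z^2$. Given $p''$, take $p=\top$, $\tau=1$ and $p'=z^2$, which works because $18\rho^2\ge2$.

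Now let $p\ge e$ be given, with $e\in E_u$. It suffices to find $\tau\in[0,1]$ and $p''\in E_v$ such that
$$e(z)-\tau z\ge0\ \text{ on }Z_G,\qquad p''(\rho z)\le\rho^2(e(z)+18\tau)\ \text{ on }[0,1/5].\tag{2}$$
Indeed, $p'=e-\tau z$ then belongs to $K_G$, as $1\in Z_G$.

If $e=z^2$, take $\tau=0$ and $p''=z^2$. If $e=(z-t)^2$ with $t\in G$, take $\tau=0$ and $p''=(z-\rho t)^2$, which lies in $E_v$ because the run follows this transition. In the remaining cases $t\notin G$, and we choose as follows.

| Step of the transition | $e$ | $\tau$ | $p''$ |
|---|---|---|---|
| first | $(z-t)^2$ | $t^3/2$ | $(z-t)^2+3t^3$ |
| second | $(z-t)^2+3t^3$ | $t^2$ | $(z-t)^2+3t^2$ |
| third | $(z-t)^2+3t^2$ | $t$ | $z^2$ |

The second condition of (2) is immediate in each row. For the first condition in the first row, let $z\in Z_G$. Since $z$ and $t$ are reciprocals of distinct integers, $|z-t|\ge zt$. If $z\ge t/2$, then $(z-t)^2\ge z^2t^2\ge zt^3/2$. If $z<t/2$, then $(z-t)^2>t^2/4>zt^3/2$. In the other two rows, $e(z)-\tau z$ equals
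$$(z-t-t^2/2)^2+2t^3-t^4/4\qquad\text{and}\qquad(z-3t/2)^2+7t^2/4,$$
respectively, and both are positive. □

## 5 Undecidability of Width Two

We translate $\mathcal N_M$ into a system $\mathcal L_M$ whose variables are grouped into *cells*. Each variable names an affine function of the unknowns of a node or constraint, and we use the function as its name.

**Main cells.** There is one main cell for each node and each constraint, and these cells are disjoint. A node cell has the variables $p(0),p(1)$. A constraint cell has, for each port, the values of its polynomial at $0$, at $1$ and at the other points mentioned in the constraint. A Step cell also has
$$b=p(1)-p(0)-1,\qquad A_1=p(1)-\tau,$$
$$B_0=p(0)+18\tau,\qquad B_1=p(1/5)+18\tau,\qquad h=B_0-18b.$$
The system contains the inequalities of all constraints, those of Step being written as
$$p'(0)\le p(0),\quad p'(1)\le A_1,\quad p''(0)\le\rho^2B_0,\quad p''(\rho/5)\le\rho^2B_1.$$
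For every set of at most three variables in a main cell, it also contains a basis of the affine identities between the functions they name.

**Wires.** Put $\delta=1/20$. A *sweep* is a finite sequence of non-zero rational linear functions on $\mathbb R^2$ such that, for every direction, some two consecutive members have kernels within angle $\delta$ of that direction. Fix a sequence $\ell_1,\dots,\ell_n$ consisting of the two coordinate functions, then four sweeps, then the two coordinate functions again. Choose it so that consecutive members are linearly independent.

Each port is joined to its node by a *wire* $y_1,\dots,y_n$. Here $y_1,y_2$ are the values at $0$ and $1$ in the port, $y_{n-1},y_n$ are the variables of the node cell, and the other, *inner*, variables are new. The variable $y_j$ names $\ell_j(p)$. Each triple $\{y_j,y_{j+1},y_{j+2}\}$ is a *wire cell*, and the system contains the linear identity between its three functions.

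Finally, each variable receives as bounds the minimum and maximum of its function, as the polynomials range over $\mathcal P$ and $\tau$ over $[0,1]$. Every inequality of $\mathcal L_M$ has at most three variables, all in one cell. Distinct cells share at most two variables.

**LEMMA 5.1** If $M$ halts, then $w(\mathcal L_M)\le2$.

*Proof* Otherwise $\mathcal L_M$ has a 2-model, by Lemma 2.4. If two variables are affine coordinates for a monic quadratic $f$, then $f(t)\ge\eta$ can be written in these variables. The Local Rule allows two moves on inequalities that hold in the model.

- (a) Replace one of the two coordinates, using an identity between three variables.
- (b) If both coefficients are non-negative, replace the two variables in turn, using two-variable inequalities that bound them from above.

Read $[v,t,\eta]$ as saying that $p(t)\ge\eta$ holds, written in the cell of $v$. By (a), such inequalities pass along wires in both directions. Rules (R1) and (R4) are then sound, since each uses one inequality and some identities, with at most three variables at a time. Rule (R2) is sound by (b) and (a).

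For (R3), put $A(z)=p(z)-\tau z$ and $B(z)=p(z)+18\tau$. By (b), $p'(t)\ge0$ gives $A(t)\ge0$ in the pair $(p(0),A_1)$, and by (a) in the pair $(p(0),h)$. Next, write $p''(\rho t)\ge\eta$ in the pair $(p''(0),p''(\rho/5))$, where its coefficients are non-negative because $0<t\le1/5$. By (b) we get $\rho^2B(t)\ge\eta$ in $(B_0,B_1)$, and by (a) in $(B_0,b)$ and then in $(h,b)$. Identity (1) now combines the two inequalities within the variables $p(0),h,b$. The result is the conclusion of (R3) in $(p(0),b)$, and by (a) in $(p(0),p(1))$.

So the assertion of Lemma 4.3 holds in the model. This contradicts the bounds in the cell of $q_0$. □

For the rest of this section up to Theorem 5.4, assume that $M$ does not halt, and take the sets $K_v$ of Lemma 4.4. For a constraint cell $c$, let $\Sigma_c$ be the set of assignments induced by solutions with all ports in these sets. For the cell of a node $v$, or a cell of a wire leading to $v$, let $\Sigma_c$ be induced by the members of $K_v$. By arc consistency, the set $\mathrm{Dom}(x)$ of values of a variable $x$ in $\Sigma_c$ is the same for all cells $c$ containing $x$.

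Width two can also produce inequalities between distant variables. We control them by showing that long paths carry no information, a device used for finite domains in [2].

A *walk* is a sequence $x_0,c_1,x_1,\dots,c_m,x_m$, with $m\ge1$, in which the cell $c_i$ contains the variables $x_{i-1}$ and $x_i$. A *realisation* of the walk is a sequence of assignments $\sigma_i\in\Sigma_{c_i}$ with $\sigma_i(x_i)=\sigma_{i+1}(x_i)$ for $1\le i<m$. It *joins* the values $\sigma_1(x_0)$ and $\sigma_m(x_m)$. Every value in $\mathrm{Dom}(x_0)$ starts some realisation.

**LEMMA 5.2** If both ends $x_0,x_m$ of a walk lie in a cell $c$ and $\sigma\in\Sigma_c$, then some realisation joins $\sigma(x_0)$ and $\sigma(x_m)$. □

Appendix A contains the proof.

**LEMMA 5.3** If $M$ does not halt, then $w(\mathcal L_M)>2$.

*Proof* Call an inequality *good* in each of the following cases:

- it has no variables and is true;
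- it has one variable $x$ and is true on $\mathrm{Dom}(x)$;
- it has two variables and, for some walk between them, is true for all pairs of values joined by realisations.

Input inequalities with at most two variables are good. By Lemma 5.2, a good inequality whose variables lie in a cell $c$ is true on $\Sigma_c$. We show by induction that all conclusions in a derivation of width at most two are good.

If a premise has three variables, it is an input inequality of some cell $c$, and the other premise has no further variables. Both premises, and hence the conclusion, are true on $\Sigma_c$. So the conclusion is good.

If both premises have two variables, concatenate their walks at the variable resolved upon. When the remaining ends differ, the new walk shows that the conclusion is good. When both ends are $x$, Lemma 5.2 shows that each value in $\mathrm{Dom}(x)$ is joined to itself, and again the conclusion is good.

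If the premises have variables $\{x,y\}$ and $\{y\}$, then each value in $\mathrm{Dom}(x)$ is joined to some value in $\mathrm{Dom}(y)$, and so satisfies the conclusion. If both premises have the single variable $y$, the conclusion is true because $\mathrm{Dom}(y)$ is non-empty.

Since $-1\ge0$ is not good, it is not 2-derivable. □

**THEOREM 5.4 (Undecidability)** It is undecidable whether $w(\mathcal L)\le2$, or equivalently whether $\mathcal L$ has no 2-model, for systems with two-sided bounds on all variables and at most three variables per inequality.

*Proof* By Lemmas 5.1 and 5.3, $w(\mathcal L_M)\le2$ if and only if $M$ halts. The two formulations are equivalent by Lemma 2.4. □

**COROLLARY 5.5** For each fixed $k\ge2$ with $k\notin\{3,4,7\}$, it is undecidable whether a bounded system satisfies $w(\mathcal L)\le k$.

*Proof* Choose $m$ with $3m\le k+1<4m$, and replace each variable of $\mathcal L_M$ by a sum of $m$ new variables. The new system is bounded. Its derivations correspond to those of $\mathcal L_M$, with the number of variables in each inference multiplied by $m$. So it has a refutation of width at most $k$ exactly when $w(\mathcal L_M)\le2$. □

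## 6 Optimality of the Factor Two

Our second translation spreads each polynomial over $d$ variables. Moving an assertion then takes about $d$ variables, whereas relating two distant polynomials takes about $2d$. The construction adapts XOR substitution in proof complexity [4] and linear secret sharing [16].

Fix $k\ge55$ and put $d=k-21$. Take the graph with a vertex for each node and each constraint of $\mathcal N_M$ and an edge for each port. Subdivide every edge into a path of $2d$ edges, and call the result $H$. All cycles of $H$ have length at least $4d$.

A constraint vertex carries the unknowns of its constraint, and every other vertex carries one member of $\mathcal P$. Thus a vertex $c$ has at most seven *parameters*: the values of its polynomials at $0$ and $1$, and possibly $\tau$. Each edge equates a polynomial at one end with a polynomial at the other, which gives two equations between parameters.

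The system $\mathcal L_{M,k}$ has variables $x_{c,1},\dots,x_{c,d}$ for each vertex $c$. Parameter number $i$ of $c$, where $0\le i\le6$, is represented by $\sum_j j^i x_{c,j}$. For each vertex, we include the bounds on its parameters and the inequalities of its constraint, if any. With each such inequality $I\ge0$, we also include an upper bound on $I$ that follows from the bounds on the parameters.

An equation $\sum_j\alpha_jx_{c,j}=\sum_j\alpha'_jx_{c',j}$ of an edge is included only in the form of the *chain*
$$s_j=s_{j-1}+\alpha_jx_{c,j}-\alpha'_jx_{c',j}\qquad(1\le j\le d).\tag{3}$$
Here $s_0=s_d=0$, and each other $s_j$ abbreviates a sum of seven new variables, which *belong* to this edge. The resulting system is bounded.

**LEMMA 6.1** If $M$ halts, then $w(\mathcal L_{M,k})\le k$.

*Proof* Otherwise there is a $k$-model. An application of (R1–R4) within a constraint vertex uses at most $d$ variables, and is sound by the Local Rule. By Lemma 4.3, it remains to pass an inequality in the two parameters of a polynomial across an edge.

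For either parameter, consider the terms
$$\lambda^{(j)}=\sum_{i\le j}\alpha'_ix_{c',i}+s_j+\sum_{i>j}\alpha_ix_{c,i}.$$
Then $\lambda^{(0)}$ is the parameter at $c$, $\lambda^{(d)}$ is the parameter at $c'$, and (3) says that $\lambda^{(j-1)}=\lambda^{(j)}$. For $j=1,\dots,d$, replace $\lambda^{(j-1)}$ by $\lambda^{(j)}$, first for one parameter and then for the other. Each replacement involves at most $d+1$ of the variables $x$ and three of the sums $s$, hence at most $d+22=k+1$ variables. So the Local Rule applies. The opposite direction is the same. □

**LEMMA 6.2** If $M$ does not halt, then $\mathcal L_{M,k}$ has a $(2k-55)$-model. □

Appendix B contains the proof.

**THEOREM 6.3 (Optimality)** Fix $k\ge55$, and consider unsatisfiable bounded systems.

1. No algorithm distinguishes those with $w(\mathcal L)\le k$ from those with $w(\mathcal L)>2k-55$.
2. For those with $w(\mathcal L)\le k$, no computable function of the bit size bounds the length of the shortest refutation of width at most $2k-55$.

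*Proof* An algorithm as in claim 1 would decide halting. If $\mathcal L_{M,k}$ is satisfiable, then $M$ does not halt, by Lemma 6.1. Otherwise apply the algorithm and use Lemmas 6.1, 6.2 and 2.4. A bound as in claim 2 would give such an algorithm by exhaustive search. □

In particular, for no fixed $\varepsilon>0$ can one compute, for all unsatisfiable bounded systems, a number between $w(\mathcal L)$ and $(2-\varepsilon)w(\mathcal L)$. To see this, take $k\ge\max(55,55/\varepsilon)$ in claim 1.

## 7 Conclusions

The limit of bound propagation is accessible to linear programming, but emptiness of the limit is undecidable as soon as two-variable inequalities are propagated. Hence no computable limit on the length of derivations preserves all refutations of width two. For bounded systems, width $2k+1$ suffices to recover, with a computable limit, every unsatisfiability that width $k$ detects, and the factor two cannot be lowered.

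We have not obtained an explicit estimate of the length in Corollary 3.3. We also leave open whether Theorem 3.2 holds for unbounded systems, and whether Corollary 5.5 holds for $k=3,4,7$.

## A Proof of Lemma 5.2

*Proof* We distinguish three cases, according to how many main cells contain variables of the walk.

*No main cell.* The cell $c$ and all cells of the walk belong to one wire. Use the polynomial that induces $\sigma$ in all of them.

*Exactly one main cell $c_0$.* The cell $c$ and each cell of the walk either equals $c_0$ or belongs to a wire with an end in $c_0$. If $c=c_0$, put $\sigma_0=\sigma$. Otherwise, by arc consistency, choose $\sigma_0\in\Sigma_{c_0}$ which has the polynomial of $\sigma$ at the end of the wire containing $c$. Give each wire ending in $c_0$ the polynomial that $\sigma_0$ has at that end. The induced assignments agree on the variables of $c_0$ and on inner variables, and hence on all variables of the walk.

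*At least two main cells.* We show that any $\alpha\in\mathrm{Dom}(x_0)$ and $\beta\in\mathrm{Dom}(x_m)$ are joined. Take a shortest part of the walk that connects variables of two different main cells. Its intermediate variables are inner variables of a single wire, leading to some node $v$. So this part uses only cells of that wire and crosses it from one end to the other.

Realise the parts before and after the crossing arbitrarily, starting from $\alpha$ and from $\beta$. This prescribes values at the two ends of the crossing, which are attained by some points $p,\tilde p\in K_v$.

When the crossing passes through a variable $y_j$, a realisation may switch between any two points of $K_v$ whose difference lies in the kernel of $\ell_j$. The crossing moves by at most two positions at a time. It therefore meets every pair of consecutive inner variables, and first reaches disjoint pairs in their order along the wire. Since there are four sweeps, for any four directions it passes, in order, through four variables whose kernels are within angle $\delta$ of these directions.

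Let $o=(3/2,3/2)$, and choose the following directions: from $p$ to $o$, horizontal, vertical, and from $\tilde p$ to $o$. If $p$ or $\tilde p$ equals $o$, the corresponding direction is arbitrary.

Let $p_1$ be the point nearest to $o$ on the line through $p$ along the first kernel. Define $p_3$ in the same way from $\tilde p$ and the fourth kernel. All of $[0,2]^2$ is within distance $3$ of $o$, so $p_1$ and $p_3$ are within $3\delta$ of $o$. Let $p_2$ be the intersection of the line through $p_1$ along the second kernel with the line through $p_3$ along the third. These lines are within angle $2\delta$ of being perpendicular, so
$$|p_2-p_1|\le\frac{|p_3-p_1|}{\cos2\delta}<7\delta .$$
Thus $p_1,p_2,p_3$ are within $10\delta=1/2$ of $o$, and lie in $[1,2]^2\subseteq K_v$. Switching along $p,p_1,p_2,p_3,\tilde p$ realises the crossing. □

## B Proof of Lemma 6.2

*Proof* Note that $2k-55=2d-13$, so we need sets $C_S$ for $|S|\le2d-12$.

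Take the sets $K_v$ of Lemma 4.4. For a constraint vertex $c$, let $\Sigma_c$ consist of the parameter tuples of solutions with all ports in these sets. For the vertex of a node $v$, and for the subdividing vertices on paths leading to $v$, let $\Sigma_c=K_v$. By arc consistency, every allowed tuple at one end of an edge agrees with some allowed tuple at the other end.

For a set $F$ of edges, an *$F$-state* is an assignment to all variables such that the parameters of every vertex $c$ lie in $\Sigma_c$ and the chains of all edges in $F$ hold. An $\emptyset$-state exists, because any seven columns of the Vandermonde matrix $(j^i)$ are linearly independent.

Let $F(S)$ be the set of edges to which some variable of $S$ belongs. Define $C_S$ as the set of restrictions of $F(S)$-states to $S$. Then $\pi_T(C_S)\subseteq C_T$ for $T\subseteq S$. Every equation (3) contains variables belonging to its edge, so $C_S$ satisfies all input inequalities with variables in $S$.

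It remains to extend assignments by one variable. It suffices to prove the following: if $|S|\le2d-13$ and $e\notin F(S)$, then every $F(S)$-state can be changed outside $S$ into an $(F(S)\cup\{e\})$-state.

The set $F(S)\cup\{e\}$ has fewer than $4d$ edges, and so contains no cycle. Hence $e$ joins two different components of the spanning forest with edge set $F(S)$. For one of them, say $U$, at most $d-7$ variables of $S$ belong to its vertices and edges. Moving outwards from $e$ through the tree $U$, choose new tuples in $\Sigma_c$ for all $c\in U$. Choose them to agree along the edges of $U$, and across $e$ with the existing tuple at its other end.

We now implement these tuples without changing the values on $S$. Call an index $j\in\{1,\dots,d\}$ *free* if no $x_{c,j}$ with $c\in U$ is in $S$. Put a *barrier* between $j$ and $j+1$ if $S$ contains all seven summands of some $s_j$ on an edge of $U$. If there are $m$ barriers, they split the indices into $m+1$ intervals. If each interval had at most six free indices, then at least
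$$7m+d-6(m+1)\ge d-6$$
variables of $S$ would belong to $U$, which is impossible. So some interval contains a set $J$ of seven free indices.

For each $c\in U$, change only the variables $x_{c,j}$ with $j\in J$, so as to obtain the new parameters. This amounts to solving a Vandermonde system.

In a chain on an edge of $U$, the sum $s_j$ must equal $\sum_{i\le j}(\alpha_ix_{c,i}-\alpha'_ix_{c',i})$. This value is unchanged for $j<\min J$. It is also unchanged for $j\ge\max J$, since both the old and the new parameters agree along the edge. For $\min J\le j<\max J$ there is no barrier, so a summand of $s_j$ outside $S$ can absorb the change.

Finally, the parameters now agree across $e$, and no variable belonging to $e$ is in $S$. We can therefore assign these variables according to (3). □
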